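# Jordan Blocks, Stochastic Approximation, and the Limits of Robust Recursive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant location parameter can be estimated robustly by stochastic approximation as accurately, asymptotically, as in batch mode. It is shown that for a moving parameter this equivalence can fail by a power of the sample size. The model is a time-invariant linear system without process noise, observed in independent, identically distributed, symmetric ε-contaminated normal noise. The recursions have arbitrary deterministic gains and a bounded, odd, Lipschitz influence function. If the transition matrix has a Jordan block of size $d\ge2$ on the unit circle, then a squared error of order $r_n$ from a generic starting point, with $r_n$ non-increasing, requires $\sum r_n^d=\infty$. The exponent $1/d$ is sharp for every $d$ when the observation matrix has full column rank and each eigenvalue is either stable or a root of unity. In that case every rate $n^{-\alpha}$ with $\alpha<1/d$ is attained recursively, while batch estimation attains $1/n$. The lower bound extends to arbitrary functions of the residual, provided that the error is measured in worst-case mean square over time-varying contamination, from every starting point.

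## 1. Introduction

Much of the appeal of the Kalman Filter lies in the fact that recursion costs nothing: the current estimate, corrected by a precomputed multiple of the residual, is as good as a fit to the entire record. The usual way to protect the filter against outliers is to pass the residual through a bounded function. It is natural to ask whether recursion is then still free.

Consider the model

$$\theta_{n+1}=F\theta_n,\qquad z_n=H\theta_n+v_n, \tag{1.1}$$

where $\theta_0\in\mathbf R^q$ is unknown and $z_n\in\mathbf R^p$. The $v_n$ are independent, with laws in Huber's neighborhood

$$\mathbf P_\varepsilon:=\{(1-\varepsilon)\mathbf N(0,I)+\varepsilon G:\ G\text{ invariant under }v\mapsto-v\}, \tag{1.2}$$

where $0\le\varepsilon<1$. Unless otherwise stated, they are identically distributed. A *bounded-influence recursion* is an estimator

$$T_{n+1}=FT_n+K_n\Psi(z_{n+1}-HFT_n), \tag{1.3}$$

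where $\Psi$ is a bounded, odd, Lipschitz function with values in any Euclidean space, and the $K_n$ are arbitrary deterministic matrices. Its error is $e_n:=T_n-\theta_n$.

Mitter and Schick [9, Theorem 3.1] give consistency and asymptotic normality results for recursions of this form, and observe that suitable gains recover the asymptotic variance of the batch estimator. For a time-invariant system, their condition (3.16) says that $H$ has full column rank, and their condition (3.14) says that $\sup_n\|F^n\|<\infty$. The latter excludes even a target moving at constant velocity. This paper determines how much is lost without it. The positive results use the following weaker hypothesis on $F$, which covers polynomial trends and seasonal components but not irrational rotations.

**Condition P** *$H$ has full column rank, and each eigenvalue of $F$ either lies inside the unit circle or is a root of unity.*

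Suppose that the largest Jordan block of $F$ on the unit circle has size $d\ge2$.

- Under Condition P, a batch estimator has mean squared error $O(1/n)$ (Lemma 2.1).
- For any $H$, no bounded-influence recursion has squared error $O_p(n^{-\alpha})$ with $\alpha>1/d$ from a generic start, even if the noise is exactly normal (Theorem 3.3). A worst-case version covers unbounded and time-varying functions of the residual (Theorem 3.5).
- Under Condition P, every $\alpha<1/d$ is attained by a bounded-influence recursion, from every start and for every law in $\mathbf P_\varepsilon$ (Theorem 4.4).

Thus, for a fully observed target with constant acceleration, the batch error is of order $n^{-1/2}$, and the best recursive error is $n^{-1/6}$ up to arbitrarily small powers.

Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the Frobenius norm. The letters $c,C$ denote positive constants that do not depend on time and may change between occurrences.

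## 2. Batch Estimation

The benchmark is the regression estimator of Huber [5], [6]. Its rate is classical, but a short proof is included because a uniform form is needed.

Condition P permits a reduction that is used again in Section 4. The component of the state in the stable subspace decays exponentially and requires no estimation. On the complementary invariant subspace, some power $F^J$ is unipotent, with the same Jordan block sizes as $F$. Keep every $J$th observation, multiply it by a left inverse of $H$, pass to a real Jordan basis, and relabel time. Rates of convergence are unaffected. A block of size $d$ now obeys

$$\theta_i(n+1)=\theta_i(n)+\theta_{i+1}(n),\qquad 1\le i\le d,\quad\theta_{d+1}:=0, \tag{2.1}$$

and each coordinate is observed in symmetric noise $v_i$ having a non-degenerate normal component of weight $1-\varepsilon$.

Let $\psi(t):=\max(-1,\min(t,1))$ and $\xi_i(t):=E\psi(t-v_i)$. Each $\xi_i$ is odd, non-decreasing and 1-Lipschitz. The contaminating component contributes with the sign of $t$, so that

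$$|\xi_i(t)|\ge c\min(|t|,1) \tag{2.2}$$

uniformly over $\mathbf P_\varepsilon$.

**Lemma 2.1** *Under Condition P, there is an estimator of $\theta_n$ based on $z_1,\dots,z_n$ whose mean squared error is $O(1/n)$ for each $\theta_0$. The bound is uniform over independent noise sequences with possibly different laws in $\mathbf P_\varepsilon$.*

**Proof** By (2.1), it suffices to estimate the value at $n$ of a polynomial of degree less than $d$, observed in noise at $k=1,\dots,n$. Let $f_k\in\mathbf R^d$ be the values at $k$ of an orthonormal polynomial basis. Then $\sum f_kf_k^{\mathrm T}=I$ and $|f_k|^2\le C/n$.

The coefficient error of Huber's estimator is a zero of $s(\beta):=\sum f_k\psi(f_k^{\mathrm T}\beta-v_k)$, which is the 1-Lipschitz gradient of a convex function. On the sphere $|\beta|=t\le c\sqrt n$, (2.2) gives $\beta^{\mathrm T}Es(\beta)\ge c_0t^2$. Apply Hoeffding's inequality on a net of mesh $c_0t/8$, whose size does not depend on $t$. With probability at least $1-Ce^{-ct^2}$, one has $\beta^{\mathrm T}s(\beta)>0$ on the whole sphere. All zeros then lie inside it, and the fitted value errs by at most $Ct/\sqrt n$. Truncating that value at $\pm n^d$ and integrating over $t$ completes the proof. QED

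## 3. Lower Bounds for Stochastic Approximation

The method of Robbins and Monro [11] was applied to robust location by Martin and Masreliez [7] and by Price and Vandelinde [10]. Moving roots go back to Dupač [3]. Recursive M-estimation in more general models, with data-dependent normalization or truncation, is treated by Bai and Wu [1] and Sharia [13]. In the presence of process noise, filters that clip the residual are studied by Masreliez and Martin [8] and Ruckdeschel [12], and Chen, Koehler, Moitra, and Yau [2] obtain guarantees for uniformly stable systems. None of these works gives a polynomial gap between recursive and batch estimation that holds for all gains.

It is familiar that bounded corrections recover slowly from a large error (see Toulis, Horel, and Airoldi [15]), and cannot always recover if the gains are summable. The new step is to show that an accurate recursion must have summable gains in one direction. Define

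$$V_{m,n}:=\sum_{i=m}^{n-1}\|F^{n-1-i}K_i\|^2, \tag{3.1}$$

which measures the noise injected between times $m$ and $n$, propagated without feedback. The first lemma says that errors of size $\sqrt r$ are too small for feedback to cancel this noise in much less than $1/r$ steps.

After redefining the gains, the components of $\Psi$ may be assumed linearly independent. The normal component of the noise then makes the covariance of $\Psi(v+x)$ positive definite, uniformly for bounded $x$.

**Lemma 3.1** *Let $r_n\downarrow0$. If $|e_n|^2=O_p(r_n)$ for some $e_0$ and some law in $\mathbf P_\varepsilon$, then there are $A,\beta>0$ such that, for all large $m$,*

$$V_{m,n}\le Ar_m\qquad\text{whenever }m\le n\le m+\beta/r_m. \tag{3.2}$$

**Proof** Write $\Psi(v_{i+1}-HFe_i)=b_i+\eta_i$, where $b_i$ is the conditional mean given the past. By symmetry and the Lipschitz property, $|b_i|\le C|e_i|$. The $\eta_i$ are bounded, and their conditional covariance is at least $\sigma^2I$, for some $\sigma>0$, when $|e_i|\le1$. Fix $m$, and put $r=r_m$ and $V_n=V_{m,n}$. Then

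$$e_n=F^{n-m}e_m+N_n+B_n, \tag{3.3}$$

where $N_n$ and $B_n$ are the sums over $m\le i<n$ of $F^{n-1-i}K_i\eta_i$ and $F^{n-1-i}K_ib_i$, respectively. They satisfy

$$E|N_n|^2\le CV_n,\qquad |B_n|^2\le CV_n\sum_{i=m}^{n-1}|e_i|^2. \tag{3.4}$$

For large $m$, $\Pr(|e_i|>1)\le1/4$ for all $i\ge m$. Condition on the past at time $m$. By Markov's inequality, with probability at least $1/2$ the conditional second moment of $N_n$ is at least $\sigma^2V_n/2$. By Burkholder's inequality, its conditional fourth moment is at most $CV_n^2$. The conditional Paley-Zygmund inequality therefore gives

$$\Pr\big(|F^{n-m}e_m+N_n|\ge\tfrac12\sigma\sqrt{V_n}\big)\ge p_0, \tag{3.5}$$

with $p_0>0$ independent of $m$ and $n$.

Let $p_1=p_0/(2q+3)$. Choose $A_0$ so that $\Pr(|e_i|>A_0\sqrt{r_i})\le p_1$ for large $i$, and put $A=16A_0^2/\sigma^2$. Suppose that the first $n$ with $V_n>Ar$ satisfies $n-m\le\beta/r$.

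Among the rows of the matrices $F^{i-m}$, $m\le i<n$, select $q$ whose determinant has the largest modulus (Auerbach's device). By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence there is a set $\mathcal I$ of at most $q$ indices in $[m,n)$ such that, for every $x$,

$$\max_{m\le i<n}|F^{i-m}x|\le q^{3/2}\max_{i\in\mathcal I}|F^{i-m}x|. \tag{3.6}$$

For a constant $A_1$ independent of $\beta$, the following hold together with probability at least $1-(2q+2)p_1>1-p_0$:

- $|e_i|\le A_0\sqrt r$ for $i\in\mathcal I\cup\{n\}$;
- $|N_i|\le A_1\sqrt r$ for $i\in\mathcal I$;
- the root mean square of $|N_i|$ over $m\le i<n$ is at most $A_1\sqrt r$.

Let $S$ be the root mean square of $|e_i|$ over the same range. By (3.4), $|B_i|\le C\sqrt{A\beta}\,S$ for $i<n$. On the event just described, (3.3) and (3.6) give

$$S\le(1+q^{3/2})\big[(A_0+A_1)\sqrt r+C\sqrt{A\beta}\,S\big].$$

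For small $\beta$ this implies $S\le A_2\sqrt r$, with $A_2$ independent of $\beta$. Reducing $\beta$ further, $|B_n|\le CA_2\sqrt{\beta V_n}\le\sigma\sqrt{V_n}/4$. Also $|e_n|\le A_0\sqrt r<\sigma\sqrt{V_n}/4$. By (3.3), this contradicts (3.5). QED

**Lemma 3.2** *Let $F$ have a Jordan block of size $d\ge2$ with eigenvalue $\omega$, $|\omega|=1$. There is a row vector $w\ne0$, with $wF=\omega w$, having the following property. If matrices $K_n$ satisfy (3.2), with $r_n$ non-increasing and $\sum r_n^d<\infty$, then $\sum|wK_n|<\infty$.*

**Proof** Choose $w_0$ such that $w:=w_0(F-\omega I)^{d-1}\neq0$ and $w(F-\omega I)=0$. For every $x$, the function $s\mapsto\omega^{-s}w_0F^sx$ is a polynomial of degree at most $d-1$. Its $(d-1)$th difference with step $l$ is $l^{d-1}\omega^{1-d}wx$. Hence, for $m\le i<m+l$,

$$l^{2d-2}|wK_i|^2\le C\sum_{k=1}^d\|F^{m+kl-1-i}K_i\|^2.$$

Take $l=\lfloor\beta/(dr_m)\rfloor$ and sum over $i$. By (3.2) the right-hand side sums to at most $Cr_m$, so the Cauchy-Schwarz inequality gives

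$$\sum_{i=m}^{m+l-1}|wK_i|\le Cr_m^{d-1}. \tag{3.7}$$

Divide the large integers into consecutive intervals $[m_k,m_{k+1})$ of this kind, and put $\rho_k=r_{m_k}$. If $\rho_k\ge\rho_{k-1}/2$, the sum of $r_n^d$ over $[m_{k-1},m_k)$ is at least $c\rho_k^{d-1}$. Along the remaining indices, $\rho_k$ decreases geometrically. Thus $\sum\rho_k^{d-1}<\infty$. QED

The main lower bound is the following:

**Theorem 3.3** *Let $F$ have a Jordan block of size $d\ge2$ on the unit circle, and let $H$ be arbitrary. There is a proper subspace of $\mathbf R^q$, depending only on $F$, with the following property. Suppose that a bounded-influence recursion satisfies $|e_n|^2=O_p(r_n)$, with $r_n>0$ non-increasing, for one law in $\mathbf P_\varepsilon$ and one $e_0$ outside that subspace. Then*

$$\sum_nr_n^d=\infty. \tag{3.8}$$

**Proof** Take the subspace $\{x:wx=0\}$, and scale $w$ so that $we_0=1$. Suppose that (3.8) fails. The sequence $Y_n:=\mathrm{Re}(\omega^{-n}we_n)$ starts at 1 and has increments $k_n^{\mathrm T}\Psi(v_{n+1}-HFe_n)$. Here the $k_n$ are deterministic, and $\sum|k_n|<\infty$ by Lemmas 3.1 and 3.2.

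Choose $N$ such that $\sup|\Psi|\sum_{n\ge N}|k_n|<1/2$. Since $\Psi$ is odd and the noise has a normal component, each increment is non-negative with positive conditional probability. With positive probability, therefore, the first $N$ increments are all non-negative. Then $Y_n\ge1/2$ for all $n$, which contradicts the convergence of $e_n$ to zero in probability. QED

**Corollary 3.4** *If, for some $\alpha>1/2$ and some law in $\mathbf P_\varepsilon$, a bounded-influence recursion has $|e_n|^2=O_p(n^{-\alpha})$ for every $e_0$, then $\sup_n\|F^n\|<\infty$.*

**Proof** Theorem 3.3 excludes non-trivial Jordan blocks on the unit circle. Suppose that $wF=\omega w$ with $w\ne0$ and $|\omega|>1$. Lemma 3.1 with $n=m+1$ shows that the gains are bounded. Hence $\sum|\omega|^{-n}|wK_n|<\infty$, and the preceding proof applies. QED

For time-invariant systems, the stability condition of [9] is therefore necessary for a bounded-influence recursion to attain the rate $1/n$.

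One might hope to escape the bound by changing the influence function with time, or by letting it be unbounded. Consider the general recursion

$$T_{n+1}=FT_n+g_n(z_{n+1}-HFT_n), \tag{3.9}$$

with arbitrary Borel functions $g_n$. Every update of the form $T_{n+1}=\Phi_n(T_n,z_{n+1})$ that is equivariant under changes of $\theta_0$ can be written in this way. Under a worst-case criterion, the bound persists:

**Theorem 3.5** *Let $F$ and $H$ be as in Theorem 3.3, let $\varepsilon>0$, and let $r_n>0$ be non-increasing. Suppose that the recursion (3.9) satisfies $E|e_n|^2\le C(e_0)r_n$ for all $n$, all $e_0$, and all independent noise sequences with possibly different laws in $\mathbf P_\varepsilon$. Then $\sum r_n^d=\infty$.*

**Proof** First take $e_0=0$. Let $\pi_x:=\frac12\mathbf N(0,I)+\frac12\mathbf N(x,I)$, and let $\Sigma_n(x)$ be the covariance of $g_n$ under $\pi_x$. Given $x_1,\dots,x_q$, contaminate $v_{n+1}$ by the equal mixture of $\mathbf N(0,2I)$ and the $\mathbf N(\pm x_k,2I)$.

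The density of $\mathbf N(x-y,2I)$ is at least $2^{-p/2}e^{-|y|^2/2}$ times that of $\mathbf N(x,I)$. So the conditional law of the residual dominates $ce^{-|HFe_n|^2/2}\pi_{x_k}$. Since $E|e_n|^2$ is bounded, Jensen's inequality gives

$$E\,\mathrm{Cov}(e_{n+1}\mid e_n)\ge c\sum_{k=1}^q\Sigma_n(x_k). \tag{3.10}$$

In particular, $\Sigma_n(x)$ is finite and bounded in $x$.

From the bounded set $\{\Sigma_n(x)^{1/2}a:x\in\mathbf R^p,\ |a|\le1\}$, choose a basis of its span with at least half the supremal volume. Every member of the set has coefficients in $[-2,2]$ in this basis. Let $K_n$ have the basis vectors as columns, padded with zeros, and let $x_1,\dots,x_q$ be points from which they arise. Then

$$\Sigma_n(x)\le4qK_nK_n^{\mathrm T}\ \text{ for all }x,\qquad K_nK_n^{\mathrm T}\le\sum_k\Sigma_n(x_k). \tag{3.11}$$

Let $\bar g_n(x)$ be the mean of $g_n$ under $\mathbf N(x,I)$. The variance $a^{\mathrm T}\Sigma_n(x)a$ is at least $\frac14|a^{\mathrm T}(\bar g_n(x)-\bar g_n(0))|^2$. By the Cramér-Rao inequality, it is also at least $\frac12|\nabla a^{\mathrm T}\bar g_n(x)|^2$. Hence

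$$|a^{\mathrm T}(\bar g_n(x)-\bar g_n(x'))|\le C|K_n^{\mathrm T}a|\min(1,|x-x'|). \tag{3.12}$$

At each time, use the contamination given by the selected points. Each resulting noise law is a convolution with $\mathbf N(0,I)$. By (3.12), the conditional mean of the correction is a deterministic vector plus $K_nb_n$, with $|b_n|\le C|e_n|$.

Thus (3.3) holds with an additional deterministic term. The martingale term is orthogonal to that term and to $F^{n-m}e_m$, and $E|N_n|^2\ge cV_{m,n}$ by (3.10)-(3.11). Also $E|B_n|^2\le C(n-m)r_mV_{m,n}$. Therefore

$$C\sqrt{r_m}\ge\big(c-C\sqrt{(n-m)r_m}\big)\sqrt{V_{m,n}},$$

which proves (3.2). If $\sum r_n^d<\infty$, Lemma 3.2 gives $\sum|wK_n|<\infty$.

Now run (3.9) in normal noise from two initial errors $e_0$ and $e_0'$. By (3.12), $\omega^{-n}w(Ee_n-Ee_n')$ stays within $C\sum|wK_i|$ of $w(e_0-e_0')$. When the latter is large, the two errors cannot both tend to zero. QED

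## 4. A Recursion with the Best Exponent

Attaining the exponent $1/d$ is a global problem. Gains of order $r,r^2,\dots,r^d$ on the first residual of a block give local variance of order $r$, but saturated linear feedback cannot globally stabilize three or more integrators (Fuller [4]). The construction below captures the coordinates one at a time, in the spirit of the nested designs of Teel [14]. Its Lyapunov function contains a cross term of the kind used in hypocoercivity (Villani [16]).

There is an added difficulty: the gains cannot depend on whether capture has succeeded. The search must therefore be repeated forever. A second loop, with a redescending influence function, protects an estimate that is already accurate. The main task is to show that neither loop defeats the other.

Use the reduction of Section 2, and treat each block separately. For a block of size $d\ge2$, the prediction errors obey

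$$x_i(n+1)=x_i(n)+x_{i+1}(n)-g_i(n),\qquad x_{d+1}:=0. \tag{4.1}$$

Since the block is invertible, any deterministic linear combinations $g_i$ of fixed bounded, odd, Lipschitz functions of the $x_k-v_k$ can be realized by (1.3).

Let $\chi$ be the odd function that equals $\psi$ on $[0,1]$, decreases linearly to zero on $[1,B]$, and vanishes beyond $B$. The function $\chi-\psi$ has Lipschitz constant $1/(B-1)$. By (2.2), $B$ and $\Lambda$ can be fixed so that, throughout $\mathbf P_\varepsilon$,

$$t\,E\chi(t-v_1)\ge ct^2\quad(|t|\le1),\qquad\Lambda|\xi_i(t)|\ge3\min(|t|,2). \tag{4.2}$$

Fix $0<\delta<1/(100d^2)$, and put $P=n^\delta$, $M=P^4$, and $\lambda=P^2/n$. For $2\le j\le d$, *profile $j$* is the set of rates

$$\nu_i=n^{-1/j}M^{j+1-2i}\quad(i\le j),\qquad\nu_i=P^{2+3^{-i}}/n\quad(i>j). \tag{4.3}$$

Let $h_0=1$ and $h_i=\nu_1\cdots\nu_i$. In profile $j$, $h_j=1/n$.

Use zero gains up to a fixed large time, and divide the remaining times into consecutive epochs $[t,2^t)$. In a *rest*, one profile is used for the whole epoch. In a *transit*, the exponents of $n$ in (4.3) pass from one profile to another, linearly in $\log n$. For $j\ge3$, *stage $j$* is a rest at profile $j$ followed by a transit to profile $j-1$. Stage 2 is a rest at profile 2. A cycle consists of stages $d,d-1,\dots,2$ and a transit back to profile $d$. Cycles are repeated indefinitely.

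The corrections are $g_i=h_i\phi_i$, where in stage $j$

$$\phi_i=\mathbf 1_{j\ne2}\,\chi(x_1-v_1)+\mathbf 1_{i\ge j-1}M\psi(x_{j-1}-v_{j-1})+\mathbf 1_{i\ge j}\Lambda M\psi(x_j-v_j). \tag{4.4}$$

In the last transit of a cycle, $\phi_i=\chi(x_1-v_1)$.

At all large times,

$$\lambda\le\nu_i\le n^{-1/d}M^{d-1},\qquad\nu_{i+1}/\nu_i=o(1), \tag{4.5}$$

and every rate changes by a factor $1+O(1/n)$ per step. Call $[m,n]$ *short* if $m<n\le2m$. On a short interval, the rates vary by bounded factors. Time arguments are suppressed below, and $\Delta$ denotes a forward difference.

Define $X_i=x_i/h_{i-1}$, $\zeta_1=X_1$, and $\zeta_i=X_i-(\nu_i/\nu_{i-1})X_{i-1}$ for $2\le i\le d$, with $X_{d+1}=\zeta_{d+1}=0$. With frozen rates, $\Delta X_i=\nu_i(X_{i+1}-\phi_i)$. Hence, for $i\ge2$,

$$\Delta\zeta_i=\nu_i(X_{i+1}-X_i-\phi_i+\phi_{i-1})+O(n^{-1})\big(|X_{i+1}|+|X_i|+|\zeta_i|+M\nu_i\big). \tag{4.6}$$

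The first lemma shows that an accurate estimate survives all later searches.

**Lemma 4.1** *Let $U:=\max_i|X_i|$. There is a $c_0>0$ such that, almost surely, if $U\le c_0$ at a sufficiently late time, then $U=O(M^2\sqrt{\nu_1})$ as $n\to\infty$.*

**Proof** Put $\rho=M^2\sqrt{\nu_1}$, which tends to zero. While $|x_1|\le1$, the conditional mean of $\phi_1$ is $kx_1$ with $c\le k\le M$. For $i\ge2$, that of $\phi_i-\phi_{i-1}$ is $O(M|x_i|)=O(M\nu_1U)=o(U)$.

Let $\eta_i$ be the conditionally centered version of $\phi_{i-1}-\phi_i$, with $\phi_0=0$. Define $N_i$, starting from zero, by $\Delta N_i=\nu_i(\eta_i-N_i)$. This is a weighted sum of martingale differences of size $O(M)$. The weights are deterministic, have sum at most one, and are each $O(\nu_i)$. Azuma's inequality and the Borel-Cantelli lemma give $N_i=o(\rho)$ almost surely.

Put $\tilde\zeta_i=\zeta_i-N_i$ and $\tilde\zeta_{d+1}=0$. Since $\zeta_i=X_i+o(U)$, (4.6) yields

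$$\Delta\tilde\zeta_1=k\nu_1\big[\tilde\zeta_2/k-\tilde\zeta_1+o(U+\rho)\big],\qquad\Delta\tilde\zeta_i=\nu_i\big[\tilde\zeta_{i+1}-\tilde\zeta_i+o(U+\rho)\big]\quad(i\ge2).$$

The factors outside the brackets lie in $[c\lambda,1]$. For a large constant $A$, the quantity $Z=\max_iA^i|\tilde\zeta_i|$ therefore satisfies

$$Z_{n+1}\le(1-c\lambda_n)\max(Z_n,\rho_n).$$

For small $c_0$, this preserves $|x_1|\le1$. Since $n\lambda_n\to\infty$ and $\rho_{n+1}/\rho_n=1+O(1/n)$, eventually $Z_n\le\rho_n$. QED

There remains to show that a late cycle produces $U\le c_0$. In stage $j$, write

$$y=x_{j-1},\quad u=x_j,\quad a=Mh_{j-1},\quad b=Mh_j=a\nu_j,\quad\mu=\min(a,\nu_j).$$

Also put $\gamma=P^{2+3^{-j-1}}/n$, which is $\nu_{j+1}$ if $j<d$, and $\Gamma=\gamma^2/\lambda$. An inequality between monomials holds during a transit if it holds for both profiles. Substitution in (4.3) thus gives

$$\lambda\le\gamma\le\Gamma=o(\mu),\qquad b+a^2\le\mu/M,\qquad\mu^2\le b\le M\nu_{j-1}^2. \tag{4.7}$$

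For $j\ge3$, one has $a\le P^2\mu$ throughout the stage, and $a=\mu$ during its rest. During every rest, $b=M/n$ and $\Gamma=o(b/P)$.

Let $\kappa$ be the conditional mean of $|\chi(x_1-v_1)|$ if $j\ge3$, and let $\kappa=0$ if $j=2$. The next two lemmas are used at times when

$$|u|\le2,\qquad|x_{j+1}|\le b, \tag{4.8}$$

so that $|\Delta u|\le Cb$. The first shows that the redescending loop is seldom active unless $u$ is already small.

**Lemma 4.2** *If $[m,n]$ is a short interval in stage $j$, and (4.8) holds on $[m,n)$, then*

$$\sum_{k=m}^{n-1}|u_k|\kappa_k\le Ca(n-m)+C|u_m|/\nu_{j-1}. \tag{4.9}$$

**Proof** Let $j\ge3$. Let $A_i$ be the maximum over the interval of $h_i$ for $i<j-1$, and of $2a$ for $i=j-1$. Then $|g_i|\le A_i$ and $A_{i-1}/A_i\le C/\nu_{j-1}$ for $1\le i<j$.

The claim is that $\sum\kappa\le C/\nu_{j-1}$ on any subinterval where, for some $i<j$, $x_{i+1}$ has constant sign and $|x_{i+1}|>2A_i$. On such a subinterval, $x_i$ is monotone with steps at least $A_i$. If $i=1$, then for each fixed $v$ there are at most $1+2B/A_1$ times with $|x_1-v|\le B$. Integrating over the common law of $v_1$ proves the claim. If $i>1$, there are at most $1+4A_{i-1}/A_i$ times with $|x_i|\le2A_{i-1}$. The other times form at most two intervals, to which the claim for $i-1$ applies.

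Times with $|u|\le2A_{j-1}$ contribute at most $Ca$ each to (4.9). Divide the others into maximal runs of constant sign. On a run of length $l$, $|u|\le Ca+Cbl$, with $|u_m|$ added if the run begins at $m$. By the claim, the run contributes at most $Cal+Cbl/\nu_{j-1}\le Cal$, with $C|u_m|/\nu_{j-1}$ added in the exceptional case. QED

The coordinates above $j$ are controlled by

$$R:=\frac{h_j^2}{b\gamma}\sum_{i>j}\frac{\zeta_i^2}{\nu_i},$$

which vanishes if $j=d$. Write $|\zeta|^2=\sum_{i>j}\zeta_i^2$. For $i>j$, one has $\phi_i=\phi_{i-1}$ and $X_i=\zeta_i+o(|\zeta|)+O(\gamma|u|/h_j)$. So (4.6) becomes

$$\Delta\zeta_i=\nu_i\big[\zeta_{i+1}-\zeta_i+o(|\zeta|)+O(\gamma|u|/h_j+M/n)\big].$$

The form $2\sum_{i>j}\zeta_i(\zeta_{i+1}-\zeta_i)=-\zeta_{j+1}^2-\sum_{i>j}(\zeta_{i+1}-\zeta_i)^2$ is negative definite. Together with the identity $x_{j+1}=h_j\zeta_{j+1}+\gamma u$ for $j<d$, this gives the pathwise bounds

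$$\Delta R\le-c\lambda R+C\gamma(u^2/b+b),\qquad|x_{j+1}|\le\gamma\big(\sqrt{bR}+|u|\big). \tag{4.10}$$

The pair $(y,u)$ behaves like a damped oscillator. Write $\xi=\xi_{j-1}(y)$, $\Xi(y)=\int_0^y\xi_{j-1}$, and $f=\tanh$. For a small constant $\tau>0$, define

$$W=\frac{u^2}{2b}+\Xi(y)-\frac{\tau\mu}{b}uf(y),\qquad S=\frac{u^2}b+\xi^2,\qquad D=u^2+a\xi^2+\frac\mu bu^2f'(y).$$

Since $\mu^2\le b$ and $f^2\le C\xi^2\le C\Xi$, the function $W$ is comparable to $u^2/b+\Xi(y)$. Distinguishing the cases $|y|\le1$ and $|y|>1$, one obtains

$$S\le CW,\qquad D\ge bS,\qquad D\ge c\mu\min(W,1). \tag{4.11}$$

**Lemma 4.3** *Almost surely, for every sufficiently late short interval $[m,n]$ in stage $j$ such that (4.8) holds on $[m,n)$,*

$$W_n-W_m\le\sum_{k=m}^{n-1}\Big[-cD+C\gamma\big(S+\sqrt{RS}\big)+o(\mu/P)\Big]+\mathcal E. \tag{4.12}$$

*Here $\mathcal E=o(\mu/\lambda)$ during a rest. If $W\le2/P$ on $[m,n)$, then $\mathcal E=o(1/P)$, whether in a rest or not.*

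**Proof** Freeze the rates, and let $E$ denote expectation given the past. One has $|g_{j-1}|\le2a$, $|g_j|\le Cb$, and

$$Eg_{j-1}=a\xi+O(a\kappa/M),\qquad Eg_j=b\xi+\Lambda b\,\xi_j(u)+O(b\kappa/M).$$

By (4.2) and the Lipschitz property of $\xi_{j-1}$,

$$E\Delta\frac{u^2}{2b}\le-u\xi-3u^2+\frac{|ux_{j+1}|}b+\frac{|u|\kappa}M+Cb,$$

$$E\Delta\Xi\le u\xi-a\xi^2+u^2+\frac{a\kappa}M+4a^2.$$

The terms $u\xi$ cancel. For the cross term, write

$$\Delta(uf)=u[f(y+u)-f(y)]+u[f(y+u-g_{j-1})-f(y+u)]+f\Delta u+\Delta u\,\Delta f.$$

Note that $|f''|\le2f'$, and that $f'$ varies by a bounded factor on intervals of bounded length. The first term is thus at least $cu^2f'(y)$. The conditional means of the other three are bounded in modulus by constant multiples of

$$|u|f'\,(a|\xi|+a\kappa/M+a^2),\qquad|\xi|\,(|x_{j+1}|+b|\xi|+b|u|+b\kappa/M),\qquad bf'\,(|u|+a).$$

Young's inequality gives

$$E\Delta(uf)\ge cu^2f'-C\big[(a^2+b)(\xi^2+\kappa/M)+bu^2+|\xi x_{j+1}|+a^4+b^2+ab\big].$$

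Multiply by $-\tau\mu/b$, and use $\mu(a^2+b)/b\le2a$. For small $\tau$, adding the three estimates and using (4.10) yields

$$E\Delta W\le-cD+C\gamma\big(S+\sqrt{RS}\big)+C(|u|+a)\kappa/M+C(b+a^2). \tag{4.13}$$

The variation of the rates adds $O((S+b+a^2)/n)$, which is absorbed in this bound.

By (4.7) and Lemma 4.2, the last two terms of (4.13) sum to $o(\mu/P)(n-m)$, plus $C|u_m|/(M\nu_{j-1})$ if $j\ge3$. During a rest this extra term is $o(\mu/\lambda)$, because then $\mu/\lambda=P^2/\nu_j$. It is always at most $C\sqrt{W_m/M}$, which is $o(1/P)$ if $W_m\le2/P$.

Finally, at times when (4.8) holds, the martingale difference $\Delta W-E\Delta W$ is bounded by the predictable quantity $\sigma=C(|u|+a|\xi|+b+a^2)$. Set it to zero at other times. For any martingale differences $\eta_k$ with predictable bounds $\sigma_k$, and any deterministic $\vartheta_m>0$, Hoeffding's exponential bound and the Borel-Cantelli lemma give, almost surely on all late short intervals,

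$$\Big|\sum_{k=m}^{n-1}\eta_k\Big|\le\vartheta_m\sum_{k=m}^{n-1}\sigma_k^2+\frac{\log^2m}{\vartheta_m}. \tag{4.14}$$

In general $\sigma^2\le C(D+b+a^2)$, and a small constant $\vartheta$ proves the assertion for a rest. If $W\le2/P$, then $\sigma^2\le C(b+a^2)$, and $\vartheta=P^2$ proves the other assertion. QED

The sharpness of the exponent can now be established:

**Theorem 4.4** *Let Condition P hold, and let the largest Jordan block of $F$ on the unit circle have size $d\ge2$. For every $\alpha<1/d$, there is a bounded-influence recursion such that*

$$|e_n|^2=O(n^{-\alpha})\quad\text{almost surely}, \tag{4.15}$$

*for every $e_0$ and every independent, identically distributed noise sequence with law in $\mathbf P_\varepsilon$.*

**Proof** An elementary trapping argument is used three times. Let $\ell_n$ be a power of $n$ with exponent at least $-\delta$. Suppose that a sequence $Y\ge0$ satisfies

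$$Y_n\le Y_m-c(n-m-1)\lambda_m\ell_m+o(\ell_m) \tag{4.16}$$

on late short intervals in whose interior $Y>\ell$. Since $m\lambda_m\to\infty$, a time $m$ with $Y\le\ell$ is followed by another before $2m$, and $Y\le2\ell$ in between. So $Y$ is trapped below $2\ell$. For this conclusion, (4.16) is needed only while $Y\le2\ell$. If (4.16) holds without that restriction, $\ell\ge1$, and $Y_t\le t^C$, then successive doublings show that $Y\le\ell$ at some time polynomial in $t$.

Consider stage $j$ of a late cycle, whose rest is $[t,2^t)$. The corrections are bounded, so $|x(n)|\le Cn^d$, and $W$ and $R$ are polynomially bounded. If $j<d$, assume inductively that at time $t$

$$|u|\le1,\qquad bR\le CP. \tag{4.17}$$

*Step 1: bounding $u$.* While $|u|\le2$, (4.10) preserves a bound $bR\le CP$, and so $|x_{j+1}|\le C\gamma\sqrt P=o(b)$. For $|u|\ge1$, (4.2) then gives $\mathrm{sign}(u)E\Delta u\le-b$. Apply (4.14) to the martingale part of $\Delta u$, with $\vartheta$ a small multiple of $1/b$. This gives (4.16) for $Y=|u|$ and $\ell=1$. Hence (4.8) holds throughout the rest.

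If $j=d$, then $x_{j+1}=0$, and the drift bound holds however large $u$ may be. In that case (4.8) holds from a time polynomial in $t$ to the end of the rest.

*Step 2: a first bound on $W+R$.* Add (4.10) to (4.12). Young's inequality bounds $C\gamma\sqrt{RS}$ by a small multiple of $\lambda R$ plus $C\Gamma S$. During the rest, $\Gamma S\le(\Gamma/b)D=o(D)$. The summand for $W+R$ is therefore at most

$$-c(D+\lambda R)+o(\mu/P).$$

By (4.11), this is at most $-c\mu$ when $W+R>\mu/\lambda$. Thus (4.16) holds for $Y=W+R$ and $\ell=\mu/\lambda$. From a time polynomial in $t$ to the end of the rest, $W+R\le2\mu/\lambda$.

*Step 3: making $W$ small.* With this bound on $R$, Young's inequality and (4.11) bound $C\gamma\sqrt{RS}$ by a small multiple of $D$ plus $C\Gamma\mu/b=o(\mu/P)$. The summand in (4.12) is now at most $-c\mu/P$ whenever $W>1/P$. Over $[m,2m]$ this would total $-cP\mu/\lambda$, which exceeds both $W_m$ and $\mathcal E$ in order of magnitude. So $W$ reaches $1/P$ within one doubling of time. The second case of Lemma 4.3 then traps it below $2/P$.

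Consequently $S\le C/P$. After one more doubling, (4.10) gives

$$W\le2/P,\qquad R\le C\gamma/(\lambda P). \tag{4.18}$$

All this occurs before the rest ends.

*Step 4: the transit.* Start at a later time in the rest at which $W\le1/P$. While (4.18) holds,

$$\gamma\big(S+\sqrt{RS}\big)\le C\Gamma/P=o(\mu/P),\qquad|x_{j+1}|\le C\Gamma\sqrt{b/P}=o(b).$$

These estimates use only (4.7), and so remain valid in the transit. Hence (4.8) holds, the trapping argument preserves the first bound in (4.18), and (4.10) preserves the second, to the end of the stage.

If $j\ge3$, the next stage has $u'=y=o(1)$, $b'=a=M/n$, and $\gamma'=\nu_j\ge P^2/n$. By (4.18) and $\Gamma\le\nu_j$,

$$b'R'=\frac{(u-\nu_jy)^2}{\nu_j^2}+\frac{\gamma bR}{\nu_j^3}\le C+\frac{Ca}{P\nu_j}\le CP.$$

This is (4.17) for stage $j-1$.

*Step 5: the end of the search.* At the end of stage 2, (4.18) gives $X_1^2\le C/P$ and $X_2^2\le Cb/\nu_1^2=C/M$. For $i>2$,

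$$X_i^2\le C\gamma^2(bR+u^2)/h_2^2\le CP^6M/n.$$

Thus $U=o(1)$, and Lemma 4.1 applies. It gives $|x(n)|^2=O(n^{-1/d}M^{d+3})$, which is $O(n^{-\alpha})$ for small $\delta$.

Smaller blocks of size at least two are treated in the same way. For a block of size one, take $g_1=n^{-1/2}\psi(x_1-v_1)$. The drift argument of Step 1 shows that $x_1$ visits every neighborhood of zero at arbitrarily late times, and the proof of Lemma 4.1 applies with $\nu_1=n^{-1/2}$. QED

Theorems 3.3 and 4.4 together give the following:

**Corollary 4.5** *Under the conditions of Theorem 4.4, fix any law in $\mathbf P_\varepsilon$. The supremum of those $\alpha$ for which some bounded-influence recursion has $|e_n|^2=O_p(n^{-\alpha})$ from every start is exactly $1/d$.*

## 5. Conclusion

Robust batch estimation and robust stochastic approximation cease to be equivalent as soon as the transition matrix has a non-trivial Jordan block on the unit circle. To recover from an early error, a bounded-influence recursion needs non-summable gains on the last coordinate of the block. The noise admitted by those gains is integrated $d-1$ times before feedback can remove it. Under Condition P, the exponent of the squared error falls from $1$ to exactly $1/d$.

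The lower bounds concern estimators whose only data-dependent memory is the current estimate. They do not apply to data-dependent gains, restarts, or banks of filters, and so give a reason for using such devices. The recursion of Section 4 serves to identify the exponent, and its epochs are far too long for practical use.

Several questions are not settled here. They include the boundary case $\alpha=1/d$, and attainability when $F$ has unit eigenvalues that are not roots of unity or when the state is only partly observed. It also remains open whether $1/d$ is attainable under the stronger criterion of Theorem 3.5, since the proof of Theorem 4.4 relies on the contaminating law being fixed in time.
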